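# Density versus Dimension in the Nearest Codeword Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nearest Codeword instances of fixed arity $k$ in which each of the $n$ variables occurs in at least $\delta n^{k-1}$ equations. Up to constant factors and under randomized reductions, they are as hard to approximate as arbitrary instances of arity at most $k$ on $\Theta(1/\delta)$ variables, and no harder. We also reduce them, with loss $1+\varepsilon$, to size polynomial in $1/(\varepsilon\delta)$. Finally we give a randomized PTAS for $\delta=\Omega(1/\log n)$, a range which is optimal for $k\ge3$ under Gap-ETH.

## 1 Introduction

The *Nearest Codeword* problem asks for an assignment violating as few as possible of a given set of linear equations mod 2. We write MIN-E$k$-LIN2 for the version with exactly $k$ variables per equation, and keep $k\ge2$ fixed throughout. For $k\ge3$ the best known polynomial time approximation ratio on $n$ variables is $O(n/\log n)$ [BK02] (see also [APY09]). The ratio $n^{\Omega(1)/\log\log n}$ is NP-hard [DKRS03], and a recent preprint of Song raises this to a fixed power of $n$ (see [G26]).

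Call an instance *$\delta$-dense* if every variable occurs in at least $\delta n^{k-1}$ equations. Bazgan, Fernandez de la Vega and Karpinski [BFK00], [BFK03] found a polynomial time approximation scheme (PTAS) for constant $\delta$. We ask what density is worth when $\delta$ tends to zero, possibly as fast as a power of $n$.

The answer is that it replaces the number of variables by $1/\delta$. We contract a $\delta$-dense instance, in randomized polynomial time, to at most $4/\delta$ variables. The arity does not grow, and the optimum grows by a factor of at most $8k+1$ in expectation (Theorem 1). Conversely, every instance on $N$ variables embeds, with the same optimum, in one of density $\Omega(1/N)$. The best achievable ratios, as functions of $1/\delta$ and of $N$, therefore agree up to constant factors in the ratio and in the argument (Theorem 2).

In particular we obtain the ratio $O(1+1/(\delta\log n))$ in randomized polynomial time. For $k=3$ this improves on the general bound as soon as every variable occurs $\omega(n)$ times. For MIN UNCUT on graphs of minimum degree $\delta n$ we obtain the ratio $O(\sqrt{\log(2/\delta)})$.

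The constant loss can be removed in two ways. First, we reduce with loss $1+\varepsilon$, still in randomized polynomial time, to an instance of size polynomial in $1/(\varepsilon\delta)$ (Theorem 3). This is a randomized approximate kernel in the sense of [LPRS17]. Second, for fixed $\varepsilon$ we find a $(1+\varepsilon)$-approximation in randomized time $2^{O(1/\delta)}n^{O(1)}$. Thus the PTAS extends to $\delta=\Omega(1/\log n)$. For $k\ge3$ it does not extend to $\delta=o(1/\log n)$ unless Gap-ETH fails (Theorem 4).

The closest earlier result is the linear time scheme of Karpinski and Schudy [KS09]. It is stated for constant $\delta$, and the time bound for its first step is exponential in $\varepsilon^{-2}\delta^{-4}$. The schemes of [AKK95] and [FLP16] have additive error, which does not suffice when the optimum is small. For $k=2$, related schemes come from spectral methods [GS11]. We know of no earlier polynomial time ratio that exploits polynomially small density for $k\ge3$.

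Graphs of minimum degree $d$ have been contracted to about $n/d$ vertices in work on edge connectivity [KT19], [GNT20], [AEG+22]. Those contractions preserve nearly minimum cuts exactly. Ours applies to hypergraphs and approximates an assignment of any cost. It uses random pivots, in the spirit of [ACN08]. We also borrow the treatment of undecided variables from [BFK00], [KS09], the peeling of bases from [NI92], subsampling from [AFKK03], and greedy assignment in blocks from [GGR98], [MS08].

Section 2 contains the definitions and the embedding. Section 3 describes three algorithms, which are analysed in Sections 4, 5 and 6. Section 7 gives extensions.

## 2 Preliminaries

**Approximability.** The *cost* of an assignment is the number of equations it violates, and opt is the minimum cost. A *$\rho$-approximation* has cost at most $\rho\cdot\mathrm{opt}$. Randomized algorithms must succeed with probability at least $2/3$, which can be amplified by repetition. Implicit constants may depend on $k$.

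**MIN-E$k$-LIN2**

*Input:* A set of distinct equations $x_{i_1}\oplus\dots\oplus x_{i_k}=b$, each on $k$ distinct variables from a set $X$ of size $n$.
*Output:* An assignment of minimum cost.

The set of variables of an equation is its *support*. A support may carry both right-hand sides. In **MIN-$k$-LIN2**, equations have at most $k$ variables and may be repeated.

**Density.** Let $d_x$ be the number of equations containing $x$. An instance of MIN-E$k$-LIN2 is $\delta$-dense if $d_x\ge\delta n^{k-1}$ for all $x$. We assume $n^{1-k}\le\delta\le1$. Let $\Gamma(x)$ be the family of $(k-1)$-sets $T$ such that $T\cup\{x\}$ is a support, and let $\lambda_x=|\Gamma(x)|$. Then $\lambda_x\le d_x\le2\lambda_x$.

We first show that density $1/N$ leaves room for any instance on $N$ variables.

**Proposition 1** *Let $J$ be an instance of MIN-$k$-LIN2 with $N$ variables and $m\ge1$ equations, and let $B\ge k(m+1)$ be an integer. In time polynomial in $n=2NB$ one can construct an instance $I$ of MIN-E$k$-LIN2 on $n$ variables which is $\frac1{(2k)^{k-1}N}$-dense and has $\mathrm{opt}(I)=\mathrm{opt}(J)$. Every assignment of $I$ yields in polynomial time an assignment of $J$ of no larger cost.*

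**Proof:** Take blocks $X_1,\dots,X_N$ of $B$ variables each, and a set $G$ of $NB$ further variables. The *frame* consists of the equations
$$g_1\oplus\dots\oplus g_k=0,\qquad x\oplus x'\oplus g_1\oplus\dots\oplus g_{k-2}=0$$
for all distinct $g_i\in G$ and all $x\ne x'$ in a common block.

For each equation of $J$ other than $0=0$, say on variables $v_{i_1},\dots,v_{i_j}$, add an equation with the same right-hand side. It uses one variable from each of $X_{i_1},\dots,X_{i_j}$ and $k-j$ variables from $G$. Choose these supports pairwise disjoint. All the equations are then distinct.

A block variable occurs at least $(B-1)\binom{NB}{k-2}\ge\frac n{4N}(\frac n{2k})^{k-2}$ times. A variable of $G$ occurs at least $\binom{NB-1}{k-1}\ge(\frac n{2k})^{k-1}$ times. This gives the density.

An assignment that violates the frame falls under one of three cases.

- Two variables $g,g'\in G$ differ. Then for each $(k-1)$-set $T\subseteq G\setminus\{g,g'\}$, the frame equation on $T\cup\{g\}$ or on $T\cup\{g'\}$ is violated.
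- $G$ has a constant value $\gamma$ and $k\gamma$ is odd. Then all frame equations inside $G$ are violated.
- $G$ has a constant value $\gamma$ with $k\gamma$ even, and some block is not constant. Then at least $B-1$ equations are violated.

In each case the cost is at least $m$, and we may return any assignment of $J$.

If the frame is satisfied, then $G$ has a constant value $\gamma$ with $k\gamma$ even, and each $X_i$ has a constant value $\xi_i$. The assignment $v_i=\xi_i\oplus\gamma$ of $J$ has the same cost. Every assignment of $J$ arises in this way with $\gamma=0$. □

We need the algorithm of [BK02] in the following form, and include its short proof.

**Lemma 1** *For $\rho\ge2$, a $(1+\rho)$-approximation for a system on $N$ variables can be found with probability $0.99$ in time $4^{N/\rho}$ times a polynomial in the size of the system.*

**Proof:** Start with an empty set $S$ of equations. Record a solution of $S$. Add to $S$ a uniformly random equation whose left-hand side is not spanned by those of $S$, and repeat until there is none.

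Suppose a fixed optimal assignment satisfies $S$. If at most $\rho\cdot\mathrm{opt}$ equations are unspanned, the recorded solution costs at most $(1+\rho)\mathrm{opt}$. Otherwise the optimal assignment satisfies the next equation with probability at least $1-1/\rho$. So a run succeeds with probability at least $(1-1/\rho)^N\ge4^{-N/\rho}$. Make $\lceil5\cdot4^{N/\rho}\rceil$ runs and keep the best solution. □

## 3 Dense MIN-E$k$-LIN2 reduces to few variables

Let $I$ be a $\delta$-dense instance and let $0<\varepsilon\le1$. Algorithm A is the contraction. Algorithm B builds the kernel and Algorithm C is the approximation scheme. Both call Algorithm A.

### 3.1 Algorithm A

Fix one equation for each support $S$, and let $b(S)$ be its right-hand side. If $T\in\Gamma(x)\cap\Gamma(p)$, adding the fixed equations on $T\cup\{x\}$ and $T\cup\{p\}$ predicts the value of $x\oplus p$. The algorithm ties each variable to a pivot by one such prediction.

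1. Declare all variables *active* and all $(k-1)$-sets *unmarked*.
2. While there is an active variable, perform the following round.
   - 2.1 Choose a *pivot* $p$ uniformly among the active variables. Mark every unmarked $T\in\Gamma(p)$ and set $o(T)=p$.
   - 2.2 Deactivate every active $x$ for which at least half of $\Gamma(x)$ is now marked. Let $M(x)$ be the marked part of $\Gamma(x)$ at this moment.
3. Let $P$ be the set of pivots. For $p\in P$ put $\pi(p)=p$ and $c_p=0$. For $x\notin P$ choose $T\in M(x)$ uniformly, and put
$$\pi(x)=o(T),\qquad c_x=b(T\cup\{x\})\oplus b(T\cup\{o(T)\}).$$
4. Output the system $J$ on $P$ obtained by substituting $\pi(x)\oplus c_x$ for every $x$.

An assignment $y$ of $P$ lifts to the assignment $\Phi_y(x)=y(\pi(x))\oplus c_x$ of $X$. Its cost in $I$ equals the cost of $y$ in $J$.

### 3.2 Algorithm B

This algorithm contracts only the variables for which contraction is safe, and samples the others.

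1. Run Algorithm A. Apply Lemma 1 to $J$ with $\rho=\max(2,|P|)$, and lift the result to an assignment $\bar a$ of cost $\tau$. If $\tau=0$, keep $\bar a$ as the answer and output the empty system.
2. View the equations of $J$ as vectors in $\mathrm{GF}(2)^{|P|+1}$. Repeat $81k\tau+1$ times: remove from the remaining vectors a basis of their span. Call an equation of $I$ *loose* if its vector was removed, and *firm* otherwise.
3. If $\tau>\delta^2n^k/(640k)$, let $V=X\setminus P$. Otherwise let $V$ consist of those $x\notin P$ that lie in more than $d_x/4$ loose equations. Put $t=|V|$. Obtain $I'$ from $I$ by substituting $\pi(x)\oplus c_x$ for every $x\notin V$.
4. Put
$$\eta=10^{-8}k^{-3}\varepsilon\delta^3,\quad L=\lceil k^2/\eta\rceil,\quad \ell=\lceil12800\,k^2\eta^{-2}\ln2^{k+|P|}\rceil,\quad s=L\ell .$$
If $t=0$, let $K=I'$ with unit weights. Otherwise draw $u_1,\dots,u_s$ independently and uniformly from $V$, and introduce new variables $w_1,\dots,w_s$. Form a weighted system $K$ as follows. For each equation of $I'$, with $j\ge0$ variables in $V$, take one copy for each way of replacing every such variable $u$ by some $w_l$ with $u_l=u$. Give each copy weight $(t/s)^j$.
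5. Merge equal equations of $K$, adding their weights. At most $Q=2(s+|P|+1)^k$ equations remain. Put $\zeta=\varepsilon\delta\tau/(2000k)$ and $q=\zeta/Q$. Output the system $K'$ in which an equation of weight $\omega$ is repeated $\lceil\min(\omega,\tau)/q\rceil$ times.

### 3.3 Algorithm C

Here $L$ is the least integer $L\ge2k$ such that
$$e^{8k^2(1+\ln L)/L}\,(1+32k/L^2)\le1+\varepsilon/10. \tag{1}$$
Thus $L=O(\varepsilon^{-1}\log(2/\varepsilon))$. If $\delta n^{k-1}\le4L^2$, then $n\le4L^2/\delta$ and we search exhaustively. Otherwise we proceed as follows.

1. Run Algorithm A.
2. Partition $X$ into $L$ classes so that each $x$ lies in at most $(k-1)d_x/L$ equations together with another variable of its class. Number the classes $X_1,\dots,X_L$ in uniformly random order.
3. Form families $R_1,\dots,R_L$ by putting each $(k-1)$-set into each family independently with probability $4L^2/(\delta n^{k-1})$. Abort if their total size exceeds $40L^3/\delta$.
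4. For $x\in X_i$ with $|\Gamma(x)\cap R_i|\ge L^2$, choose a uniformly random $L^2$-subset $R(x)$ of $\Gamma(x)\cap R_i$. Call all other variables *starved*.
5. For each $y\in\{0,1\}^P$ and each choice of maps $\beta_i:R_i\to\{0,1\}$, form a candidate assignment. A starved $x$ gets the value $\Phi_y(x)$. Any other $x\in X_i$ gets the value that violates fewer of the equations on $T\cup\{x\}$, $T\in R(x)$, when the sum of the variables in $T$ is replaced by $\beta_i(T)$. Ties go to 0.
6. Output the best candidate.

The partition in step 2 is found by the local search of [L66]. Weight each pair of variables by the number of equations containing both, and move single variables while this lowers the total weight inside classes. The weight at $x$ is $(k-1)d_x$. When the search stops, at most a fraction $1/L$ of it lies inside the class of $x$.

## 4 Proof of the correctness of Algorithm A

Fix an assignment $a$ of $X$, and let $y$ be its restriction to $P$. Call $x$ *wrong* if $\Phi_y(x)\ne a(x)$, and let $W$ be the set of wrong variables. No pivot is wrong.

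**Lemma 2** *We have $|P|\le4/\delta$ and $\mathbb E\sum_{x\in W}d_x\le8k\,\mathrm{cost}(a)$.*

**Proof:** A pivot $p$ is active when chosen, so it marks more than $\lambda_p/2\ge\delta n^{k-1}/4$ new sets. There are at most $n^{k-1}$ sets, which gives the first claim.

Call a support *bad* if $a$ violates its fixed equation. Let $\mathrm{bad}(T)$ be the number of $x$ for which $T\cup\{x\}$ is a bad support. Then $\sum_T\mathrm{bad}(T)\le k\,\mathrm{cost}(a)$.

If $x$ chooses $T$ in step 3 and is wrong, then $T\cup\{x\}$ or $T\cup\{o(T)\}$ is bad. Also $d_x/|M(x)|\le4$. Hence
$$\mathbb E\sum_{x\in W}d_x\le4\sum_T\mathrm{bad}(T)+4\sum_T\mathbb E\,Z_T. \tag{2}$$
Here $Z_T=|\{x:T\in M(x)\}|$ if $T$ gets marked and $T\cup\{o(T)\}$ is bad, and $Z_T=0$ otherwise.

Fix $T$. Condition on the history before some round, with $T$ still unmarked. Let $A$ be the set of active $x$ with $T\in\Gamma(x)$. The set $T$ is marked in this round exactly when the pivot lies in $A$. Given this event, $o(T)$ is uniform in $A$. Moreover $\{x:T\in M(x)\}=A$, because $M(x)$ is recorded when $x$ is deactivated. The conditional expectation of $Z_T$ is therefore at most
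$$|A|\cdot\frac{\mathrm{bad}(T)}{|A|}=\mathrm{bad}(T).$$
Since $T$ is marked at most once, $\mathbb E\,Z_T\le\mathrm{bad}(T)$. The second claim now follows from (2). □

**Theorem 1** *Algorithm A turns a $\delta$-dense instance $I$ of MIN-E$k$-LIN2, in polynomial time, into an instance $J$ of MIN-$k$-LIN2 on at most $4/\delta$ variables. Every assignment of $J$ lifts to an assignment of $I$ of equal cost, and*
$$\mathbb E\,\mathrm{opt}(J)\le(8k+1)\,\mathrm{opt}(I).$$

**Proof:** Take $a$ optimal. The assignments $a$ and $\Phi_y$ differ only on $W$, so $\mathrm{cost}(\Phi_y)\le\mathrm{cost}(a)+\sum_{x\in W}d_x$. Apply Lemma 2. □

**Theorem 2** *Let $\rho$ and $f$ be nondecreasing functions, and let $C=(2k)^{k-1}$. The following hold for randomized algorithms.*

*(i) If MIN-$k$-LIN2 on $N$ variables can be approximated within $\rho(N)$ in time $f(N)$ times a polynomial, then $\delta$-dense MIN-E$k$-LIN2 can be approximated within $O(\rho(4/\delta))$ in time $f(4/\delta)$ times a polynomial.*

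*(ii) If, given $\delta$, $\delta$-dense MIN-E$k$-LIN2 can be approximated within $\rho(1/\delta)$ in time $f(1/\delta)$ times a polynomial, then MIN-$k$-LIN2 on $N$ variables can be approximated within $\rho(CN)$ in time $f(CN)$ times a polynomial.*

**Proof:** Part (i) follows from Theorem 1 and Markov's inequality. Part (ii) is Proposition 1 with $B=k(m+1)$. □

**Corollary 1** *In randomized polynomial time, $\delta$-dense MIN-E$k$-LIN2 can be approximated within $O(1+1/(\delta\log n))$. For $k=2$, and in particular for MIN UNCUT, it can be approximated within $O(\sqrt{\log(2/\delta)})$.*

**Proof:** Apply Lemma 1 to $J$ with $\rho=\max(2,|P|/\log n)$. For $k=2$, every nonconstant equation of $J$ has two variables, and [ACMM05] approximates such systems on $N$ variables within $O(\sqrt{\log N})$. □

## 5 Proof of the correctness of Algorithm B

Let $a^*$ be optimal, let $y^*$ be its restriction to $P$, and let $W$ be its set of wrong variables. Write $\mathrm{opt}=\mathrm{opt}(I)$. By Lemma 2, with probability at least $0.9$,
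$$\sum_{x\in W}d_x\le80k\,\mathrm{opt}.$$
In that case $y^*$ violates at most $81k\,\mathrm{opt}$ equations of $J$. By Lemma 1, with probability at least $0.99$ we then have
$$\mathrm{opt}\le\tau\le405k\,\mathrm{opt}/\delta,\qquad\text{and hence}\qquad\zeta\le\varepsilon\,\mathrm{opt}/4 .$$
We assume these events, and that $\tau\ge1$.

**Lemma 3** *We have $W\subseteq V$, so that $\mathrm{opt}(I')=\mathrm{opt}$. Moreover $tn^{k-1}\le1640k^2\tau/\delta^2$.*

**Proof:** Both claims are clear if $\tau>\delta^2n^k/(640k)$, so suppose the contrary.

More than $81k\,\mathrm{opt}$ disjoint bases were removed, so $y^*$ satisfies every equation of one of them. Each firm vector lies in the span of that basis. Hence $\Phi_{y^*}$ satisfies all firm equations.

We have $|W|\le80k\tau/(\delta n^{k-1})\le\delta n/8$. Suppose that $x\in W\setminus V$. Two variables lie together in at most $2n^{k-2}$ equations, so fewer than $d_x/4$ equations contain both $x$ and another wrong variable. At most $d_x/4$ equations containing $x$ are loose. Thus more than $d_x/2$ equations are firm and have $x$ as their only wrong variable. All of these are violated by $a^*$. Flipping $x$ would then improve $a^*$, a contradiction.

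So $W\subseteq V$, and $a^*$ respects the substitutions defining $I'$. Since every assignment of $I'$ lifts with equal cost, $\mathrm{opt}(I')=\mathrm{opt}$.

There are at most $(|P|+1)(81k\tau+1)\le410k\tau/\delta$ loose equations. Counting their variables gives $t\delta n^{k-1}/4\le410k^2\tau/\delta$. □

If $t=0$ then $K=I'$, and the next two lemmas are trivial. So let $t\ge1$. We express the costs in $I'$ and in $K$ by a single functional.

Let $F(y,z)$ be the cost in $I'$ of $y\in\{0,1\}^P$ and $z\in\{0,1\}^V$. Let $F_0(y)$ be the part due to equations with no variable in $V$. Put $\Omega=V\times\{0,1\}$. For $\omega_i=(v_i,e_i)\in\Omega$, let $f_{y,j}(\omega_1,\dots,\omega_j)$ count the equations of $I'$ whose variables in $V$ are exactly $v_1,\dots,v_j$, and which are violated by $y$ and the values $e_i$. Set it to zero if the $v_i$ are not distinct.

Put $\Lambda=4tn^{k-1}$. By Lemma 3 and the choice of $\eta$,
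$$\Lambda\eta\le\zeta .$$
Let $h_y$ be the average, over all permutations of its $k$ arguments, of the function
$$\frac1\Lambda\sum_{j=1}^k\frac{t^j}{j!}\,f_{y,j}(\omega_1,\dots,\omega_j).$$
Since $f_{y,j}\le2n^{k-j}$, we have $0\le h_y\le1$.

For a probability measure $\mu$ on $\Omega$, let $H_y(\mu)$ be the expectation of $h_y$ on $k$ independent samples from $\mu$. Let $\mu_z$ be the law of $(u,z(u))$ for uniform $u\in V$. Let $\nu_w$ be the law of $(u_l,w_l)$ for uniform $l\le s$. The cost $F(y,z)$ and the weighted cost $K(y,w)$ are then
$$F(y,z)=F_0(y)+\Lambda H_y(\mu_z),\qquad K(y,w)=F_0(y)+\Lambda H_y(\nu_w). \tag{3}$$

**Lemma 4** *With probability at least $0.99$, the minimum weighted cost of $K$ is at most $\mathrm{opt}+\zeta$.*

**Proof:** Take $w^*_l=a^*(u_l)$. The copies of an equation with $j$ variables in $V$ have expected total weight $s(s-1)\cdots(s-j+1)/s^j\le1$. Hence $\mathbb E\,K(y^*,w^*)\le\mathrm{opt}$. By (3), changing one $u_l$ changes $K(y^*,w^*)$ by at most $k\Lambda/s$. The bounded differences inequality [M89] shows that it exceeds its mean by $\Lambda\eta$ with probability at most $\exp(-2\eta^2s/k^2)<0.01$. □

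For the opposite direction we use three standard facts [SB14, Chapter 26]. Let $\mathcal F$ be a class of uniformly bounded real functions on $V$. Take independent uniform points $u_1,\dots,u_\ell\in V$ and independent uniform signs $\chi_1,\dots,\chi_\ell$, and put $\mathcal R(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1\ell\sum_l\chi_lg(u_l)$.

- (a) $\mathbb E\sup_{g\in\mathcal F}\big(\mathbb E_ug(u)-\frac1\ell\sum_lg(u_l)\big)\le2\mathcal R(\mathcal F)$.
- (b) Composing all members of $\mathcal F$ with a fixed 1-Lipschitz map does not increase $\mathcal R$.
- (c) A class of at most $D$ functions with values in $[-1,1]$ has $\mathcal R\le\sqrt{2\ln D/\ell}$.

**Lemma 5** *With probability at least $0.9$ over the sample, the following holds. From any $(y,w)$ one can compute in polynomial time a $z$ with $F(y,z)\le K(y,w)+\zeta$.*

**Proof:** Split the indices $1,\dots,s$ into $L$ blocks of size $\ell$. Let $\nu^i$ be the law of $(u_l,w_l)$ for $l$ uniform in block $i$. We replace the measures $\nu^i$, one at a time, by measures $\mu^i=\mu_{z^i}$. Given $\mu^1,\dots,\mu^{i-1}$, put
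$$\sigma_i=\frac{\mu^1+\dots+\mu^{i-1}+\nu^{i+1}+\dots+\nu^L}{L-1},\qquad g_i(\omega)=\mathbb E_{\omega_2,\dots,\omega_k\sim\sigma_i}\,h_y(\omega,\omega_2,\dots,\omega_k).$$
Let $z^i(u)$ be a value $e$ minimizing $g_i(u,e)$, and call the minimum $\underline g_i(u)$. Finally put
$$\alpha_i=(\mu^1+\dots+\mu^i+\nu^{i+1}+\dots+\nu^L)/L,$$
so that $\alpha_0=\nu_w$.

For any probability measure $\kappa$ on $\Omega$, the symmetry of $h_y$ gives
$$H_y\big((1-\tfrac1L)\sigma_i+\tfrac1L\kappa\big)=(1-\tfrac1L)^kH_y(\sigma_i)+\tfrac kL(1-\tfrac1L)^{k-1}\,\mathbb E_\kappa g_i+r,$$
with $0\le r\le k^2/(2L^2)$. Taking $\kappa=\mu^i$ and $\kappa=\nu^i$, we obtain
$$H_y(\alpha_i)-H_y(\alpha_{i-1})\le\frac kL\max\Big(0,\ \mathbb E_u\underline g_i(u)-\frac1\ell\sum_{l\in\text{block }i}\underline g_i(u_l)\Big)+\frac{k^2}{2L^2}. \tag{4}$$

We bound this uniformly in $(y,w)$. The marginal $\theta_i$ of $\sigma_i$ on $V$ depends only on the points sampled in later blocks. Condition on those points. Let $\mathcal G$ consist of the zero function and of all functions $g$ defined like $g_i$, from an arbitrary $y$ and an arbitrary measure $\sigma$ with marginal $\theta_i$. Define
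$$\Delta_i=\sup_{g\in\mathcal G}\Big(\mathbb E_u\underline g(u)-\frac1\ell\sum_{l\in\text{block }i}\underline g(u_l)\Big).$$
Then $\Delta_i$ depends only on the sample, and it bounds the maximum in (4).

Write $g^\pm(u)=(g(u,0)\pm g(u,1))/2$, so that $\underline g=g^+-|g^-|$. Define $h_y^\pm$ in the same way with respect to the first argument. For every $g\in\mathcal G$,
$$\sum_l\chi_lg^\pm(u_l)\le\mathbb E_{v_2,\dots,v_k\sim\theta_i}\max\Big(0,\ \max_{y,e_2,\dots,e_k}\sum_l\chi_l\,h^\pm_y\big(u_l,(v_2,e_2),\dots,(v_k,e_k)\big)\Big).$$
The right side does not depend on $g$. For fixed $v_2,\dots,v_k$ it is a maximum over at most $2^{k+|P|}$ functions. By (c), each of the classes $\{g^+\}$ and $\{g^-\}$ therefore has
$$\mathcal R\le\sqrt{2\ln2^{k+|P|}/\ell}\le\eta/(80k).$$
By (a) and (b), $\mathbb E\Delta_i\le\eta/(20k)$. Markov's inequality gives $\frac1L\sum_i\Delta_i\le\eta/(2k)$ with probability at least $0.9$. Summing (4) then yields, for all $(y,w)$ at once,
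$$H_y(\alpha_L)\le H_y(\nu_w)+\eta/2+k^2/(2L)\le H_y(\nu_w)+\eta .$$

The marginal of $\alpha_L$ on $V$ is uniform. Choose the values $z(u)$ independently, with $\Pr[z(u)=e]=t\,\alpha_L(u,e)$. Since the $f_{y,j}$ vanish on repeated variables,
$$\mathbb E\,F(y,z)=F_0(y)+\Lambda H_y(\alpha_L)\le K(y,w)+\Lambda\eta .$$
The method of conditional expectations finds a $z$ at least this good. All the expectations used in the construction are sums of polynomially many terms. □

**Theorem 3** *Given a $\delta$-dense instance $I$ of MIN-E$k$-LIN2, Algorithm B runs in time polynomial in $n$ and $1/\varepsilon$. It outputs an instance $K'$ of MIN-$k$-LIN2 with $O(\varepsilon^{-3}\delta^{-10})$ variables and $(2/(\varepsilon\delta))^{O(k)}$ equations. With probability at least $2/3$, for every $\rho\ge1$, every $\rho$-approximation for $K'$ yields in polynomial time a $(1+\varepsilon)\rho$-approximation for $I$.*

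**Proof:** We have $s=O(\eta^{-3}/\delta)$, and no equation is repeated more than $\lceil2000kQ/(\varepsilon\delta)\rceil$ times. This gives the size bounds.

The events assumed above, together with those of Lemmas 4 and 5, all hold with probability at least $0.78$. Rounding adds at most $qQ=\zeta$ to any weighted cost, so
$$q\cdot\mathrm{opt}(K')\le\mathrm{opt}+2\zeta .$$

Let $(y,w)$ have cost $c\le\rho\cdot\mathrm{opt}(K')$ in $K'$. If it violates an equation of weight at least $\tau$, return $\bar a$, whose cost is $\tau\le qc$. Otherwise $K(y,w)\le qc$, and Lemma 5 gives an assignment of cost at most $qc+\zeta$. In both cases the cost is at most $\rho(\mathrm{opt}+2\zeta)+\zeta\le(1+\varepsilon)\rho\cdot\mathrm{opt}$. □

## 6 Proof of the correctness of Algorithm C

Keep the notation $a^*,y^*,W$, and put $a^0=a^*$. Obtain $a^i$ from $a^{i-1}$ by resetting the variables of $X_i$ as in step 5, with $y=y^*$ and $\beta_i(T)=\bigoplus_{x\in T}a^{i-1}(x)$. Unless the algorithm aborts, $a^L$ is one of its candidates.

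**Lemma 6** *We have $\mathbb E\,\mathrm{cost}(a^L)\le(1+\varepsilon/10)\,\mathrm{opt}$.*

**Proof:** Condition on the run of Algorithm A, on $X_1,\dots,X_i$, and on the samples for the first $i-1$ classes. This fixes $a^{i-1}$, which agrees with $a^*$ on $X_i$.

For $x\in X_i$ and $T\in\Gamma(x)$, let $\xi_T\in\{-1,0,1\}$ be the change in the cost of the equations on $T\cup\{x\}$ when $x$ alone is flipped. Let $\mu_x$ be the mean of the $\xi_T$. Let $v_x$ be the number of equations containing $x$ that $a^{i-1}$ violates. Exactly a fraction $\phi=v_x/\lambda_x$ of the $\xi_T$ differ from 1, so $\mu_x\ge1-2\phi$.

Charge each variable $x$ that is flipped in passing to $a^i$ the amount
$$\lambda_x\mu_x+2(k-1)d_x/L .$$
The charges bound the increase in cost. Indeed, the first terms account exactly for equations with one flipped variable. They misjudge an equation with $j\ge2$ flipped variables by at most $j+1\le2j$. By step 2, the second terms cover these errors.

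Given that $x$ is not starved, $R(x)$ is a uniformly random $L^2$-subset of $\Gamma(x)$. The variable is flipped only if the mean $\hat\xi$ of the $\xi_T$ over $R(x)$ is at most 0. Markov's inequality for $1-\hat\xi$ shows that this has probability at most $2\phi$. Also $\mathrm{Var}\,\hat\xi\le4\phi/L^2$. If $\mu_x>0$, it follows that
$$\mu_x\Pr[\hat\xi\le0]\le\min\Big(\frac{4\phi}{L^2\mu_x},\ \frac{2\sqrt\phi}{L}\Big)\le\frac{8\phi}L .$$
For the last step, use the first entry when $\phi\le1/4$, so that $\mu_x\ge1/2$, and the second entry otherwise. Thus, whatever the sign of $\mu_x$, the expected charge is at most
$$8v_x/L+8(k-1)v_x/L=8kv_x/L .$$

The size of $\Gamma(x)\cap R_i$ is binomial with mean at least $2L^2$. By Chebyshev's inequality, $x$ is starved with probability at most $2/L^2$. A starved $x$ is flipped only if $x\in W$, and its charge is at most $2d_x$.

Now average over $X_i$, which is uniform among the $L-i+1$ unused classes. Since $\sum_{x\in X}v_x=k\,\mathrm{cost}(a^{i-1})$, we get
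$$\mathbb E\,\mathrm{cost}(a^i)\le\Big(1+\frac{8k^2}{L(L-i+1)}\Big)\mathbb E\,\mathrm{cost}(a^{i-1})+\frac4{L^2}\,\mathbb E\sum_{x\in W\cap X_i}d_x .$$
By Lemma 2, the last terms add up over $i$ to at most $32k\,\mathrm{opt}/L^2$. Iterating the inequality and using (1) proves the lemma. □

We use Gap-ETH [D16], [MR17] in its randomized form. It asserts that there are constants $c,\gamma,D>0$ with the following property. No randomized algorithm running in time $O(2^{cN})$ distinguishes satisfiable 3-CNF formulas, with $N$ variables and at most $DN$ clauses, from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses.

**Theorem 4** *With probability at least $2/3$, Algorithm C finds a $(1+\varepsilon)$-approximation for a $\delta$-dense instance of MIN-E$k$-LIN2 in time $2^{O(\varepsilon^{-3}\log^3(2/\varepsilon)/\delta)}n^{O(1)}$. It is thus a randomized PTAS for $\delta(n)=\Omega(1/\log n)$. If $k\ge3$ and Gap-ETH holds, there is no randomized PTAS for any $\delta(n)=o(1/\log n)$.*

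**Proof:** The expected total size of the $R_i$ is at most $4L^3/\delta$, so the algorithm aborts with probability at most $0.1$. Otherwise it examines $2^{O(L^3/\delta)}$ candidates. Since $\mathrm{cost}(a^L)\ge\mathrm{opt}$, Lemma 6 and Markov's inequality give $\mathrm{cost}(a^L)\le(1+\varepsilon)\mathrm{opt}$ with probability at least $0.9$.

For the lower bound, take a formula with $N$ variables and $m\le DN$ clauses. Replace each clause by the seven equations stating that a nonempty subset of its three literals has sum 1. A satisfied clause violates three of these equations, and a falsified clause violates all seven. The optimum is therefore either $3m$ or at least $(3+4\gamma)m$, and a $(1+\gamma)$-approximation tells which.

Suppose that such an approximation is found in time $n^A$ on $\delta(n)$-dense instances. Enlarge $A$ so that it also covers the construction in Proposition 1. Apply that proposition with $n=\Theta(2^{cN/(2A)})$. Then $\delta(n)=o(1/N)$, so the resulting instance is $\delta(n)$-dense for large $N$. This decides the formula in time $O(2^{cN/2})$, contradicting Gap-ETH. □

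## 7 Extensions

**Polynomially small density.** Let $k=3$ and $\delta=n^{-\gamma}$, with $0<\gamma\le1$ fixed. Corollary 1 gives the ratio $O(n^\gamma/\log n)$. Song's theorem [G26, Theorem 1.1] states that the nearest codeword in a binary code of length $\ell$ is NP-hard to approximate within $\ell^{1-\epsilon}$, for every fixed $\epsilon>0$. Introduce variables for the partial sums in each equation, and repeat their defining equations $\ell+1$ times. This gives an instance of MIN-3-LIN2 with $O(\ell^2)$ variables, $O(\ell^3)$ equations and the same optimum. Proposition 1 with $n=\Theta(\ell^{5/\gamma})$ then shows that the ratio $n^{\gamma/10}$ is NP-hard at density $n^{-\gamma}$.

**Exceptional variables.** The error bound in Lemma 2 does not use density. If all but $u$ of the variables occur at least $\delta n^{k-1}$ times, Theorem 1 therefore holds with $u+4/\delta$ variables.

**Other groups.** Consider equations $x_{i_1}+\dots+x_{i_k}=b$ over any Abelian group, with at most one equation per support. Put $c_x=b(T\cup\{x\})-b(T\cup\{o(T)\})$ in Algorithm A. Since now $d_x=\lambda_x$, the proof of Theorem 1 gives $2/\delta$ variables and expected loss $4k+1$, independently of the group.

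We leave open whether, for fixed $\varepsilon$, the number of variables in Theorem 3 can be brought down to $O(1/\delta)$.
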